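\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Xv}{\mathcal{X}_{\mathrm{vel}}}

\begin{document}

\title{The Optimal Margin of Communication Consistent Decompositions of Always and Eventually Tasks in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a global Signal Temporal Logic (STL) task, given as a conjunction of always and eventually tasks with polyhedral predicates, can be replaced by tasks on the links of a fixed communication graph. Marchesini, Liu, Lindemann and Dimarogonas obtained such a decomposition for pairwise predicates and acyclic graphs, provided that a convex program is feasible, and showed that it avoids five types of conflict. We prove that on every connected graph, every strictly satisfiable task has a satisfiable and communication consistent decomposition, if always tasks may be divided in time. We also determine the supremum of the robustness margins of these decompositions. It equals the best robustness of the original task after each of its inequalities is divided by an optimal transport cost on the graph. No STL formula over link states that implies the task on all signals does better. Our bound on the number of new tasks has the optimal order on a family of three-agent instances. For convex state sets and no dynamic constraints, and once the transport costs are known, $K$ tasks are decomposed by solving $O(K^2)$ convex programs, which the agents can approximate in a decentralized way. These programs characterize satisfiability in that setting, whereas the five known types of conflict, contrary to a conjecture, do not. In the earlier format, without division in time, we show that deciding whether a satisfiable decomposition exists is NP-hard, for three agents of arbitrary state dimension.
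\end{abstract}

\section{Introduction}
Signal Temporal Logic (STL) \cite{maler} expresses timed requirements on the trajectories of multi-agent systems, and decentralized feedback laws are available for several of its fragments \cite{lindemann,acyclic}. These laws typically need the agents that share a task to know each other's states. When the communication range is limited, one remedy is to replace the global task by a stronger one that only couples agents joined by a link. The replacement is useful if it can still be satisfied, and if it leaves the controllers some room for error. This paper determines when such a replacement exists and how much room it can leave.

Our starting point is the main theorem of Marchesini, Liu, Lindemann and Dimarogonas \cite[Thm.~1]{source}. They consider always and eventually tasks that confine the state of an agent, or the relative state of two agents, to a polytope. A task between distant agents is replaced by one scaled and translated polytope on each link of a path. Their theorem assumes that the communication graph is a tree, that the original task is free of five types of conflict, and that a certain convex program is feasible. It concludes that the new task is communication consistent, implies the original one, and is again free of the five types. The five types are conjectured to be the only conflicts among collaborative tasks. Cyclic graphs, more general predicates and conflicts involving independent tasks are listed as open.

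Decomposition of STL tasks by convex optimization goes back to Charitidou and Dimarogonas \cite{charitidou}, who divide a task among disjoint teams. The precursor \cite{acc} of \cite{source} admits cycles, but it uses hyper-rectangles and also assumes that its program is feasible. More recently, Zaccherini, Liu and Dimarogonas \cite{observer} bridged missing links with multi-hop observers, for acyclic task dependencies, without rewriting the task. Kanno, Hoshino and Hatanaka \cite{kanno} characterized when assume-guarantee contracts correctly decompose a conjunction of single-agent formulas under coupled dynamics. To our knowledge, no earlier result guarantees that a satisfiable decomposition over communication links exists, or identifies its best robustness.

Several of our tools are borrowed. Decoupling a static constraint system around a solution is familiar from temporal decoupling and its extensions \cite{hunsberger,hoek,witteveen}, and local sets with a prescribed Minkowski sum or average appear in distributed monitoring \cite{keren}. Similar polytopes along a path, and a common instant for the parts of an eventually task, are as in \cite{source,charitidou}. The relation between robustness and tubes of signals is due to Fainekos and Pappas \cite{fainekos}. Timed waypoints are used for STL planning in \cite{sun}, and time-varying convex sets in \cite{gcs}. The duality for flows is that of Kantorovich and Rubinstein \cite[Ch.~6]{peyre}.

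For conjunctions of always and eventually tasks, with polyhedral predicates on any number of agents and a fixed connected graph, our contributions are the following.

i) Every strictly satisfiable task has a satisfiable, communication consistent decomposition, once always tasks may be divided in time. With truth sets that move in time, plain satisfiability is necessary and sufficient (Theorem~\ref{thm:main}).

ii) The margins of these decompositions approach an explicit value $\sigma^\star$. No STL formula over link states that implies the task on all signals exceeds this value (Theorem~\ref{thm:main}). On a three-agent family, our number of new tasks is optimal up to a constant (Proposition~\ref{prop:size}).

iii) For convex state sets and no dynamic constraints, we characterize all conflicts, including those with independent tasks, and we approximate an optimal plan by a decentralized method with an explicit iteration bound (Propositions~\ref{prop:value} and~\ref{prop:dec}). The conjecture of \cite{source} is false (Example~\ref{ex:conj}). Velocity limits are handled at a cost exponential in the number of eventually tasks (Proposition~\ref{prop:vel}).

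iv) In the format of \cite{source}, with paths and satisfaction times fixed and at most velocity limits, a convex system decides exactly whether a satisfiable decomposition exists, also on cyclic graphs (Proposition~\ref{prop:unsplit}). With free satisfaction times the question is NP-hard (Proposition~\ref{prop:hard}).

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:conflicts} treats conflicts. Sections~\ref{sec:decomposition} and~\ref{sec:optimization} construct and optimize the decomposition and lead to the main theorem. Sections~\ref{sec:examples} and~\ref{sec:conclusions} contain examples and conclusions.

\section{Notation and Preliminaries}\label{sec:prelim}
We fix a norm $\|\cdot\|$ on $\R^n$ with dual norm $\|\cdot\|_*$. The Euclidean norm is $\|\cdot\|_2$, the Minkowski sum is $\oplus$, and $\min\emptyset=+\infty$. Agent $i\in\mathcal V=\{1,\dots,N\}$ has state $x_i\in\R^n$ and a compact convex state set $\mathbb X_i$ containing the origin. We write $x\in\R^{nN}$ for the stacked state and $\mathbb X=\prod_i\mathbb X_i$. A selection matrix $S$ extracts the position $Sx_i$.

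\subsection{Communication graph and admissible signals}
The communication graph $\G_c=(\mathcal V,\E_c)$ is fixed and connected, and it may contain cycles. For a communication radius $r_c>0$, the states that preserve its edges form the compact convex set
\[
\C=\{x\in\mathbb X:\ \|S(x_j-x_i)\|_2\le r_c\ \text{ for all }(i,j)\in\E_c\}.
\]
We also fix a nonempty set of \emph{anchors}. These are the agents that may be given tasks on their own absolute state, and they include every agent that already has one. We add a node $0$ with $x_0:=0$ and join it to the anchors. The resulting connected graph is $\G$, and its edges $e\in\E$ are called \emph{links}. For a link $e=(i,j)$ let $\Delta_ex=x_j-x_i$. Reversing a link only changes a sign, so we orient the links of a path along that path. Since $\G$ is connected,
\[
\|y\|_\G=\max_{e\in\E}\|\Delta_ey\|
\]
is a norm on $\R^{nN}$. Let $R>0$ be an upper bound on the diameter of $\C$ in this norm.

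A \emph{signal} is any map $x:[0,T]\to\R^{nN}$, where $T>0$. The \emph{admissible} signals form a nonempty set $\X$ of continuous signals with values in $\C$. For instance, $\X$ may consist of the solutions of given nonlinear dynamics that remain in $\C$. Two cases are singled out for computation:
\begin{itemize}
\item $\Xf$ contains all continuous signals with values in $\C$. Conflicts are defined through continuous signals in \cite{source} as well.
\item $\Xv$ contains the absolutely continuous signals in $\Xf$ with $x(0)=x^0$ and $\dot x\in\mathbb U$ almost everywhere. Here $x^0\in\C$ is given, and $\mathbb U$ is compact, convex and contains the origin.
\end{itemize}
Points $z_0,\dots,z_M\in\C$ are the values of a signal in $\Xv$ at times $0=\tau_0\le\dots\le\tau_M=T$ if and only if
\begin{equation}\label{eq:vel}
z_0=x^0,\qquad z_m-z_{m-1}\in(\tau_m-\tau_{m-1})\,\mathbb U,\quad m=1,\dots,M.
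\end{equation}
Indeed, mean velocities lie in $\mathbb U$, and under \eqref{eq:vel} the piecewise affine interpolant belongs to $\Xv$.

\subsection{Flows}
A \emph{flow} for $p\in\R^{nN}$ is a family $(f_e)_{e\in\E}$ of vectors in $\R^n$ such that $p^\top y=\sum_ef_e^\top\Delta_ey$ for all $y$. Its \emph{cost} is $\sum_e\|f_e\|_*$.

\begin{proposition}\label{prop:flow}
The least cost of a flow for $p$ is attained and equals
\[
\kappa(p):=\max\{p^\top y:\ \|y\|_\G\le1\}.
\]
If $p^\top y=a^\top(y_j-y_i)$ and $i,j$ are at distance $\ell$ in $\G$, then $\kappa(p)=\ell\|a\|_*$. In that case the flow equal to $a$ along a shortest path from $i$ to $j$, and zero elsewhere, is optimal.
\end{proposition}
\begin{proof}
This standard duality is proved in Appendix~\ref{app:flow}.
\end{proof}

\subsection{Signal Temporal Logic}
We use the usual Boolean semantics $x\models\chi$ and robust semantics $\rho^\chi(x)$, evaluated at time $0$, with all times restricted to $[0,T]$ \cite{maler,fainekos}. The global task is
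\begin{equation}\label{eq:task}
\psi=\bigwedge_{k=1}^K\varphi_k,\qquad \varphi_k=G_{I_k}(x\in\mathcal B_k)\ \text{ or }\ \varphi_k=F_{I_k}(x\in\mathcal B_k),
\end{equation}
where $K\ge1$, each $I_k\subseteq[0,T]$ is a nonempty closed interval, and
\[
\mathcal B_k=\{x:\ p_r^\top x\le q_r\ \text{ for all }r\in\mathcal R_k\}
\]
for a finite nonempty set $\mathcal R_k$ of rows with $p_r\neq0$. The always operator $G$ requires $x(t)\in\mathcal B_k$ for all $t\in I_k$, and the eventually operator $F$ requires it for some $t\in I_k$. A task with a one-point interval is counted as an always task. The index sets of the two kinds are $\mathcal I_G$ and $\mathcal I_F$.

A task is \emph{pairwise} if its predicate is $x_j-x_i\in P$, for distinct $i,j\in\mathcal V\cup\{0\}$ and a nonempty bounded polytope $P$. Conjunctions of pairwise tasks form the fragment of \cite{source}, whose independent tasks are the case $i=0$. A \emph{link task} has a predicate $\Delta_ex\in P$, for a link $e$ and a polyhedron $P$ called its \emph{truth set}. Its rows are always scaled to have dual norm one, and its predicate function is the least slack of a row. In a \emph{moving} link task, the right-hand sides may depend continuously on time.

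The following rescaled robustness is the central quantity of the paper. With $\kappa_r=\kappa(p_r)>0$, put
\begin{equation}\label{eq:slack}
s_r(z)=\frac{q_r-p_r^\top z}{\kappa_r},\qquad h_k(z)=\min_{r\in\mathcal R_k}s_r(z).
\end{equation}
The function $h_k$ is concave and $1$-Lipschitz for $\|\cdot\|_\G$, and $\mathcal B_k=\{h_k\ge0\}$. For a continuous signal $x$, let $\sigma_k(x)$ be the minimum of $h_k(x(t))$ over $I_k$ if $k\in\mathcal I_G$, and the maximum if $k\in\mathcal I_F$. Define
\begin{equation}\label{eq:sigma}
\sigma(x)=\min_k\sigma_k(x),\qquad \sigma^\star=\sup_{x\in\X}\sigma(x).
\end{equation}
Then $x\models\psi$ if and only if $\sigma(x)\ge0$. We call $\psi$ \emph{strictly satisfiable} if some admissible signal satisfies it with strict inequalities. This is equivalent to $\sigma^\star>0$.

\section{Problem Formulation}\label{sec:problem}
We compare our construction with a class of formulas much larger than \eqref{eq:task}.

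\begin{definition}\label{def:local}
A \emph{local specification} is an STL formula $\chi$, with arbitrary Boolean and temporal nesting, whose predicates have the form $g(\Delta_ex,t)\ge0$ with $e\in\E$ and $g$ $1$-Lipschitz in its first argument. Its \emph{margin} at $x$ is $\rho^\chi(x)$. It is \emph{sound} if every signal that satisfies $\chi$, admissible or not, satisfies $\psi$.
\end{definition}

The Lipschitz condition fixes the unit in which margins are measured. The robust semantics is built from sign changes, infima and suprema, so induction on $\chi$ gives the standard properties (cf.\ \cite{fainekos})
\begin{equation}\label{eq:robust}
\rho^\chi(y)>0\ \Rightarrow\ y\models\chi,\qquad
\rho^\chi(y)\ge\rho^\chi(x)-\sup_t\|y(t)-x(t)\|_\G .
\end{equation}
Thus errors smaller than the margin are tolerated on all links at once.

As in \cite{source}, a link task on an edge of $\G_c$ is \emph{communication consistent} if its truth set contains a point $\xi$ with $\|S\xi\|_2\le r_c$. For a moving task we require this throughout its interval. Tasks on the links $(0,i)$ need no communication and count as consistent.

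\begin{definition}\label{def:dec}
A \emph{decomposition} of $\psi$ is a sound finite conjunction $\bar\psi$ of communication consistent link tasks, together with a \emph{witness} $x\in\X$ such that $x\models\bar\psi$. Its margin is $\rho^{\bar\psi}(x)$. A \emph{moving decomposition} may also contain moving link tasks.
\end{definition}

\begin{problem}\label{problem}
Decide whether $\psi$ has a decomposition with positive margin. If it does, construct one whose margin is within a prescribed tolerance of the best possible.
\end{problem}

Satisfiability is part of Definition~\ref{def:dec}, and the witness keeps every edge of $\G_c$ within range at all times. Unlike \cite{source}, we allow one original task to produce several tasks on the same link.

\section{An Exact Description of Conflicting Conjunctions}\label{sec:conflicts}
Let $0=t_0<\dots<t_L=T$ list $0$, $T$ and the endpoints of all the $I_k$, so that $L\le2K+1$. Define
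\[
Q_l=\{k\in\mathcal I_G:\ t_l\in I_k\},\qquad Q_l^\circ=\{k\in\mathcal I_G:\ [t_{l-1},t_l]\subseteq I_k\}.
\]
For a set $Q$ of tasks let $h_Q=\min_{k\in Q}h_k$, and consider the convex program
\begin{equation}\label{eq:v}
v(Q)=\max_{z\in\C}h_Q(z).
\end{equation}

\begin{proposition}\label{prop:value}
For $\X=\Xf$,
\begin{equation}\label{eq:value}
\sigma^\star=\min\Bigl\{\min_{0\le l\le L}v(Q_l),\ \ \min_{d\in\mathcal I_F}\ \max_{l:\,[t_{l-1},t_l]\subseteq I_d}v(Q_l^\circ\cup\{d\})\Bigr\}.
\end{equation}
This value is attained by a piecewise affine signal with at most $3K+1$ segments.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

Hence $\psi$ is unsatisfiable in $\Xf$ in exactly two situations. Either the always tasks active at some $t_l$ have no common point in $\C$, or some eventually task has, on each cell $(t_{l-1},t_l)$ of its interval, no common point in $\C$ with the always tasks active there. Both tests involve independent and collaborative tasks together, on any task graph.

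The five types of conflict in \cite[Facts~1--5]{source} are special cases. The first three concern a single edge. Type~1 is a family of always tasks with a common time and no common point. Type~2 is an eventually task whose interval is covered by always tasks, each with a truth set disjoint from its own. Type~3 is an eventually task that misses the intersection of always tasks, each of which lasts for its entire interval. Types~4 and~5 are a single cycle, with one task per edge, whose truth sets have a Minkowski sum that excludes the origin. The next example refutes the conjecture that this list is exhaustive.

\begin{example}\label{ex:conj}
Let $P_1,P_2,P_3$ be the sides of a triangle in $\R^2$. Any two of them meet, but all three do not. With $\xi=x_2-x_1$, the task
\[
G_{[0,2]}(\xi\in P_1)\wedge G_{[0,1]}(\xi\in P_2)\wedge G_{[1,2]}(\xi\in P_2)\wedge F_{[0,2]}(\xi\in P_3)
\]
is unsatisfiable. The always tasks have a common point, each of their truth sets meets $P_3$, only the first lasts for all of $[0,2]$, and there is no cycle. So none of the five types occurs.

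The list also fails for always tasks alone. On five agents consider
\[
\bigwedge_{m=1}^3\Bigl(G_{[0,1]}(x_{m+2}-x_1=0)\wedge G_{[0,1]}(x_2-x_{m+2}\in P_m)\Bigr).
\]
This task forces $\xi\in P_1\cap P_2\cap P_3$, so it is unsatisfiable. Each edge carries a single task. Each cycle uses two branches $m\ne m'$, and it closes because $0\in P_m\oplus(-P_{m'})$.
\end{example}

\section{Task Decomposition}\label{sec:decomposition}
\subsection{Link predicates around a reference state}
For each row $r$ choose a flow $f^r$ for $p_r$ of cost $\kappa_r$. For a pairwise task, route all rows along the same shortest path. Let $\E_k$ be the set of links $e$ with $f_e^r\neq0$ for some $r\in\mathcal R_k$. Given a reference state $z\in\R^{nN}$ and a link $e\in\E_k$, define
\begin{equation}\label{eq:linkpred}
\bar h_{k,e}(\xi;z)=\min_{r\in\mathcal R_k:\,f_e^r\ne0}\Bigl\{s_r(z)-\frac{(f_e^r)^\top(\xi-\Delta_ez)}{\|f_e^r\|_*}\Bigr\},\qquad
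\bar{\mathcal B}_{k,e}(z)=\{\xi:\ \bar h_{k,e}(\xi;z)\ge0\}.
\end{equation}

\begin{lemma}\label{lem:sandwich}
For all $y,z\in\R^{nN}$,
\begin{equation}\label{eq:sandwich}
h_k(z)-\|y-z\|_\G\ \le\ \min_{e\in\E_k}\bar h_{k,e}(\Delta_ey;z)\ \le\ h_k(y).
\end{equation}
If $\varphi_k$ is pairwise, with predicate $x_j-x_i\in P$ and a path of length $\ell$, then
\begin{equation}\label{eq:similar}
\bar{\mathcal B}_{k,e}(z)=\Delta_ez+\tfrac1\ell\bigl(P-(z_j-z_i)\bigr),\qquad\bigoplus_{e\in\E_k}\bar{\mathcal B}_{k,e}(z)=P.
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta_{r,e}$ be the expression in braces in \eqref{eq:linkpred} at $\xi=\Delta_ey$. Then $\beta_{r,e}\ge h_k(z)-\|\Delta_e(y-z)\|$, which gives the first inequality. For a fixed row $r$, the weights $\|f_e^r\|_*/\kappa_r$ sum to one, and the flow identity gives
\[
\sum_{e:\,f_e^r\neq0}\frac{\|f_e^r\|_*}{\kappa_r}\,\beta_{r,e}=s_r(z)-\frac{p_r^\top(y-z)}{\kappa_r}=s_r(y).
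\]
Hence $\min_e\beta_{r,e}\le s_r(y)$. Minimizing over $r$ gives the second inequality.

For a row $a^\top(x_j-x_i)\le b$ we have $\kappa_r=\ell\|a\|_*$ and $f_e^r=a$ on the path. Its inequality in \eqref{eq:linkpred} therefore reads $a^\top\bigl(\ell(\xi-\Delta_ez)+z_j-z_i\bigr)\le b$. This proves the first identity in \eqref{eq:similar}. The second follows because $P$ is convex and $\sum_{e\in\E_k}\Delta_ez=z_j-z_i$.
\end{proof}

The \emph{accuracy} maximized in \cite{source} is the sum of the scale factors along a path. By \eqref{eq:similar}, our sets have the maximal accuracy one for every reference state. We can therefore use the reference state to secure satisfiability and margin.

\subsection{Dividing tasks in time}
Given a continuous signal $x$ and $\delta>0$, we form $\bar\psi_\delta$ from $\psi$ as follows.
\begin{enumerate}
\item Every link task of $\psi$ is kept.
\item For any other eventually task $\varphi_k$, choose $\bar t\in I_k$ with $h_k(x(\bar t))=\sigma_k(x)$. Replace $\varphi_k$ by
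\[
\bigwedge_{e\in\E_k}F_{[\bar t,\bar t]}\bigl(\Delta_e(\cdot)\in\bar{\mathcal B}_{k,e}(x(\bar t))\bigr).
\]
\item For any other always task $\varphi_k$, write $I_k$ as a finite union of closed intervals $J_m$, and choose points $z_m$ with $\|x(t)-z_m\|_\G\le\delta$ on $J_m$. This is possible by uniform continuity. Replace $\varphi_k$ by
\[
\bigwedge_m\bigwedge_{e\in\E_k}G_{J_m}\bigl(\Delta_e(\cdot)\in\bar{\mathcal B}_{k,e}(z_m)\bigr).
\]
\end{enumerate}
For $\delta=0$, step 3 uses instead a single moving always task on $I_k$ for each $e\in\E_k$, with truth set $\bar{\mathcal B}_{k,e}(x(t))$ at time $t$.

\begin{lemma}\label{lem:construct}
For every continuous $x$ and every $\delta\ge0$, the task $\bar\psi_\delta$ is sound and $\rho^{\bar\psi_\delta}(x)\ge\sigma(x)-\delta$. If $x\in\X$ and $\sigma(x)\ge\delta$, it is a decomposition with witness $x$ (a moving one if $\delta=0$). If $\delta>0$ and $x\in\X$ is piecewise affine with $M$ segments, then $M\lceil R/(2\delta)\rceil$ intervals suffice in step 3.
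\end{lemma}
\begin{proof}
Suppose that a signal $y$ satisfies $\bar\psi_\delta$. The second inequality in \eqref{eq:sandwich} gives $y(\bar t)\in\mathcal B_k$ in step 2, and $y(t)\in\mathcal B_k$ for all $t\in I_k$ in step 3. Hence $y\models\psi$.

A kept task has margin $\sigma_k(x)$ at $x$, by Proposition~\ref{prop:flow} with $\ell=1$. By the first inequality in \eqref{eq:sandwich}, the tasks of step 2 have margin at least $\sigma_k(x)$, and those of step 3 at least $\sigma_k(x)-\delta$. The extrema that define these margins are attained, so $x\models\bar\psi_\delta$ whenever $\sigma(x)\ge\delta$. In that case each truth set contains a point $\Delta_ex(t)$. If $x\in\X$, then $x(t)\in\C$, which proves consistency.

For the last claim, cut each segment of $x$ into $\lceil R/(2\delta)\rceil$ equal parts, take their midpoints as reference states, and intersect their time intervals with $I_k$.
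\end{proof}

\begin{remark}
The program of \cite{source} places each new truth set entirely within the communication range, which is more than consistency asks. We do not impose this. To keep the edges within range for \emph{every} satisfying signal, one can add to $\psi$ always tasks on the links with polyhedra contained in the range. Step 1 preserves them.
\end{remark}

\subsection{An upper bound on the margin}
\begin{lemma}\label{lem:converse}
If a continuous signal $x$ satisfies a sound local specification $\chi$, then $\sigma(x)\ge0$ and $\rho^\chi(x)\le\sigma(x)$.
\end{lemma}
\begin{proof}
Soundness gives $x\models\psi$, so $\sigma(x)\ge0$. Suppose that $0\le\sigma_k(x)<\theta<\rho^\chi(x)$ for some $k$ and $\theta$. For each $r\in\mathcal R_k$ choose $w^r$ with $\|w^r\|_\G=1$ and $p_r^\top w^r=\kappa_r$. For each $t$ choose a row $r(t)\in\mathcal R_k$ with $s_{r(t)}(x(t))=h_k(x(t))$, and set
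\[
y(t)=x(t)+\theta w^{r(t)}.
\]
By \eqref{eq:robust}, $y\models\chi$. On the other hand,
\[
h_k(y(t))\le s_{r(t)}(y(t))=h_k(x(t))-\theta.
\]
The right-hand side is negative at some time of $I_k$ if $k\in\mathcal I_G$, and at all times of $I_k$ if $k\in\mathcal I_F$. In both cases $y\not\models\varphi_k$, which contradicts soundness.
\end{proof}

\begin{remark}\label{rem:scope}
Lemma~\ref{lem:converse} uses soundness on all signals. This property holds for decompositions based on set inclusions, such as those of \cite{source,acc}. It cannot be weakened to soundness on continuous signals. For scalar agents on the path $1$--$2$--$3$, the task $F_{[0,1]}(x_3-x_1=0)$ has $\sigma\le0$. For continuous signals it is implied by requiring both link differences to be nonpositive at time $0$ and nonnegative at time $1$, and this requirement can hold with positive margin. If $\psi$ has only always tasks, soundness on continuous signals does suffice, because $r(t)$ can be frozen at a time where $h_k(x(t))$ is least.
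\end{remark}

\subsection{The format without division in time}
We now return to the format of \cite[Lemma~1]{source}. Let all tasks be pairwise, with polytopes $P_k=\{\xi:A_k\xi\le b_k\}$. For each task fix a path $\pi_k$ between its two nodes, taking the link itself for a link task. An \emph{unsplit rewriting} keeps the link tasks. It replaces any other task by one task per link $e\in\pi_k$, with truth set $c_{k,e}+\alpha_{k,e}P_k$, where $\alpha_{k,e}\ge0$ and the Minkowski sum of these sets lies in $P_k$. An always task keeps its interval, and the parts of an eventually task are imposed at a common instant of $I_k$.

Acyclicity is assumed in \cite{source} partly because the cycle conditions formulated there are not convex. Using agent states as auxiliary variables removes this obstacle.

\begin{proposition}\label{prop:unsplit}
Let all tasks be pairwise and fix the paths $\pi_k$. For each eventually task fix a time $\bar t_k\in I_k$ and replace $I_k$ by $\{\bar t_k\}$. Let $t_0<\dots<t_L$ be the resulting endpoints, as in Section~\ref{sec:conflicts}. Some unsplit rewriting is satisfiable in $\Xf$ if and only if the convex system
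\begin{equation}\label{eq:unsplit}
\begin{gathered}
z_l\in\C,\qquad\alpha_{k,e}\ge0,\qquad\sum_{e\in\pi_k}\alpha_{k,e}=1,\qquad\sum_{e\in\pi_k}c_{k,e}=0,\\
A_k(\Delta_ez_l-c_{k,e})\le\alpha_{k,e}b_k\qquad\text{for all }k,\ e\in\pi_k,\ t_l\in I_k,
\end{gathered}
\end{equation}
is feasible. Every solution gives such a rewriting. The same holds for $\Xv$ after adding \eqref{eq:vel} at the times $t_l$.
\end{proposition}
\begin{proof}
Since $P_k$ is nonempty and bounded, the last constraint says that $\Delta_ez_l\in c_{k,e}+\alpha_{k,e}P_k$, also when $\alpha_{k,e}=0$. For a solution of \eqref{eq:unsplit}, these sets sum to $P_k$. They are convex, so the piecewise affine interpolant of the $z_l$ satisfies the rewriting.

Conversely, let $x$ be admissible and satisfy an unsplit rewriting, and put $z_l=x(t_l)$. Fix $k$, and let $c=\sum_ec_{k,e}$ and $\alpha=\sum_e\alpha_{k,e}$, so that $c+\alpha P_k\subseteq P_k$. We may assume $\alpha\le1$. Indeed, this follows by comparing diameters unless $P_k$ is a point, and in that case the same sets can be written with all $\alpha_{k,e}=0$. By Brouwer's theorem, the map $\xi\mapsto c+\alpha\xi$ has a fixed point $w\in P_k$, so $c=(1-\alpha)w$. Add the set $(1-\alpha)(P_k-w)$ to one of the truth sets along $\pi_k$. The added set contains the origin, so $x$ still satisfies the rewriting. The new scale factors sum to one and the new translations sum to zero. Doing this for every $k$ gives \eqref{eq:unsplit}.
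\end{proof}

\section{Optimization of the Reference Signal}\label{sec:optimization}
By Lemmas~\ref{lem:construct} and~\ref{lem:converse}, Problem~\ref{problem} reduces to maximizing $\sigma$ over $\X$. We take the flows as given. They come from breadth-first search for pairwise tasks, and from one convex program per row otherwise.

\subsection{Centralized optimization}
For $\Xf$, formula \eqref{eq:value} involves at most $L+1+KL\le2(K+1)^2$ programs \eqref{eq:v}. Under velocity limits, the order in which the eventually tasks are met also matters.

\begin{proposition}\label{prop:vel}
For $\X=\Xv$, the value $\sigma^\star$ is the largest of the values of at most $(3K)^{|\mathcal I_F|}$ convex programs of polynomial size. It is attained by a piecewise affine signal with at most $3K+1$ segments.
\end{proposition}
\begin{proof}
Insert a symbol for each $d\in\mathcal I_F$ into the list $t_0,\dots,t_L$, somewhere between the two endpoints of $I_d$. Each insertion has at most $L+|\mathcal I_F|-1\le3K$ choices. Given a resulting list, attach a time $\tau_m$ and a point $z_m\in\C$ to its $m$-th entry. The times are nondecreasing, and they are fixed at the entries $t_l$. Maximize $\theta$ subject to \eqref{eq:vel} and to $h_k(z_m)\ge\theta$ in two cases: when $k\in\mathcal I_G$ and entry $m$ lies between the endpoints of $I_k$ in the list, endpoints included, and when $k\in\mathcal I_F$ and entry $m$ is its symbol.

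This program is convex, since $\{(\xi,\tau):\tau\ge0,\ \xi\in\tau\mathbb U\}$ is a closed convex cone. If it is feasible, its maximum is attained by compactness. By concavity of the $h_k$, the interpolant of a feasible point has $\sigma\ge\theta$. Conversely, take $x\in\Xv$ and sample it at the $t_l$ and at times attaining $\sigma_d(x)$ for $d\in\mathcal I_F$. This gives a feasible point of one of the programs with $\theta=\sigma(x)$.
\end{proof}

\subsection{Decentralized optimization}
In this subsection $\|\cdot\|=\|\cdot\|_2$, and $D>0$ bounds the norm on every $\mathbb X_i$. Agent $i$ knows $\mathbb X_i$, its own block of each $p_r$ and the flows on its links. The task operators and intervals, the sets $\mathcal R_k$, and the scalars $q_r,\kappa_r,N,D,r_c$ are known to all agents. We combine an exact penalty with the classical projected subgradient method \cite[Sec.~3.2]{nesterov}.

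\begin{proposition}\label{prop:dec}
Let $\X=\Xf$ and $\delta>0$. In
\[
H=\bigl\lceil2ND^2(1+2D/r_c)^2/\delta^2\bigr\rceil
\]
iterations, each taking $O(\operatorname{diam}\G_c)$ communication rounds, the agents can compute a piecewise affine $x\in\Xf$ with at most $3K+1$ segments and $\sigma(x)\ge\sigma^\star-\delta$. Each agent updates only its own components. The endpoints of each link can then form their tasks in $\bar\psi_\delta$, which has margin at least $\sigma^\star-2\delta$ at $x$.
\end{proposition}
\begin{proof}
For a nonempty set $Q$ occurring in \eqref{eq:value}, put
\[
\lambda(z)=\max\Bigl\{1,\ \max_{e\in\E_c}\|S\Delta_ez\|_2/r_c\Bigr\},\qquad\Phi(z)=h_Q(z)-2D(\lambda(z)-1).
\]
For $z\in\mathbb X$ we have $z/\lambda(z)\in\C$ and $\|z\|_\G\le2D$. Therefore
\[
h_Q(z/\lambda(z))\ge h_Q(z)-2D(1-1/\lambda(z))\ge\Phi(z).
\]
Since $\Phi=h_Q$ on $\C$, it follows that $\max_{\mathbb X}\Phi=v(Q)$. The function $\Phi$ is concave and $\Gamma$-Lipschitz for $\|\cdot\|_2$, with $\Gamma=\sqrt2(1+2D/r_c)$, because $\|y\|_\G\le\sqrt2\|y\|_2$.

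Start at $z=0$, move along a supergradient of $\Phi$ with step $\eta=\delta/\Gamma^2$, and project onto $\mathbb X$. For a maximizer $z^\star$, each step $z\mapsto z^+$ satisfies
\[
\|z^+-z^\star\|_2^2\le\|z-z^\star\|_2^2-2\eta\bigl(v(Q)-\Phi(z)\bigr)+\eta^2\Gamma^2.
\]
Summing over $H$ steps shows that the best iterate satisfies
\[
v(Q)-\Phi(z)\le\frac{ND^2}{2\eta H}+\frac{\eta\Gamma^2}2\le\delta.
\]
Return $z/\lambda(z)$, or the origin if $Q$ is empty. For each eventually task, select the cell with the largest value of $\Phi$ found. The interpolation in Appendix~\ref{app:value} then gives $\sigma(x)\ge\sigma^\star-\delta$.

The projection onto $\mathbb X$ separates over the agents. To evaluate $\Phi$ and their blocks of a supergradient, the agents need the sums $p_r^\top z$ and a longest edge, with ties broken by index. One exchange between neighbours, followed by one pass up and down a breadth-first spanning tree, provides these for all $Q$ in parallel. Finally, \eqref{eq:linkpred} depends on the reference state only through $\Delta_ez$ and the sums $p_r^\top z$, and these are affine along each segment of $x$. Lemma~\ref{lem:construct} gives the stated margin.
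\end{proof}

Stopping the iteration early can reduce the margin, but by Lemma~\ref{lem:construct} it never affects soundness. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\G_c$ be connected, let $\psi$ be a task of the form \eqref{eq:task}, and let $\X$ be any nonempty set of continuous signals with values in $\C$. With $\sigma^\star$ as in \eqref{eq:sigma}, the following hold.
\begin{enumerate}
\item[(i)] A decomposition with positive margin exists if and only if $\psi$ is strictly satisfiable. In that case, for every $\theta\in[0,\sigma^\star)$ there is a decomposition with margin at least $\theta$.
\item[(ii)] If $\chi$ is a local specification that is sound on all signals, and $x\in\X$ satisfies $\chi$, then $\rho^\chi(x)\le\sigma^\star$.
\item[(iii)] A moving decomposition exists if and only if $\psi$ is satisfiable in $\X$. It needs at most one task per original task and link. If $\sigma^\star\ge0$ is attained, it can be chosen with margin $\sigma^\star$.
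\item[(iv)] The decompositions constructed in (i) and (iii) keep the link tasks of $\psi$ and contain no conflicting conjunction of any type. Each remaining pairwise task is replaced by polytopes similar to its own, along a shortest path of $\G$, with accuracy one.
\item[(v)] For $\X=\Xf$ or $\X=\Xv$, the value $\sigma^\star$ is attained. Given the flows, an optimal witness is found from at most $2(K+1)^2$ or $(3K)^{|\mathcal I_F|}$ convex programs, respectively. For $0<\delta\le\sigma^\star$, it yields a decomposition with margin at least $\sigma^\star-\delta$ and at most
\begin{equation}\label{eq:count}
(3K+1)\,\lceil R/(2\delta)\rceil
\end{equation}
tasks per original task and link.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is Lemma~\ref{lem:converse}. A decomposition is a sound local specification, so (ii) also gives the necessity in (i). If $0\le\theta<\sigma^\star$, choose $x\in\X$ with $\sigma(x)>\theta$ and apply Lemma~\ref{lem:construct} with $\delta=\sigma(x)-\theta$. This proves (i).

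The witness of a moving decomposition satisfies $\psi$ by soundness. Conversely, if $x\in\X$ satisfies $\psi$, then $\bar\psi_0$ is a moving decomposition by Lemma~\ref{lem:construct}. Its margin is exactly $\sigma(x)$ by Lemmas~\ref{lem:construct} and~\ref{lem:converse}. This proves (iii).

The continuous witness satisfies every subconjunction of the new task, so none is conflicting. The rest of (iv) follows from step 1 and \eqref{eq:similar}. Part (v) follows from Propositions~\ref{prop:value} and~\ref{prop:vel}, together with Lemma~\ref{lem:construct} for $M\le3K+1$.
\end{proof}

\begin{remark}
With a single anchor, a shortest path between two agents stays in $\G_c$. With several anchors it may pass through node $0$, which creates new independent tasks. To avoid this for pairwise tasks, use paths in $\G_c$ and take their costs as the $\kappa_r$. The sign of $\sigma$ is unchanged, and the constructions above remain valid. Only the optimality of the margin may be lost.
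\end{remark}

\subsection{Size and computational complexity}
Suppose that $\|\cdot\|$ is the maximum norm, that $\C$ is a polytope given by inequalities, and that the data are rational. Then the flow problems and the programs \eqref{eq:v} are linear. For $\Xf$, satisfiability, $\sigma^\star$ and an optimal moving decomposition are therefore computable in polynomial time. The decomposition in Theorem~\ref{thm:main}(v) takes time polynomial in the input size and $R/\delta$.

The next result shows that the order $KR/\delta$ in \eqref{eq:count} cannot be improved in general. Take scalar agents on the path $1$--$2$--$3$, with agent $1$ as the only anchor, $\mathbb X_i=[-D,D]$, $r_c=2D$ and $D\ge4$. For an integer $J\ge1$ and $w\in[0,1]$, let $T=J$ and
\[
\psi_w=G_{[0,J]}\bigl(|x_3-x_1|\le2w\bigr)\wedge\bigwedge_{l=0}^JG_{[l,l]}\bigl(|x_2-x_1-(-1)^lD|\le1\bigr).
\]
Here $K=J+2$, we may take $R=4D$, and only the first task needs to be replaced.

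\begin{proposition}\label{prop:size}
Let $\X=\Xf$. The task $\psi_w$ is satisfiable and has $\sigma^\star=w$, but it has no satisfiable unsplit rewriting. If $0\le\delta\le w$ and a decomposition with $M$ tasks has margin at least $w-\delta$, then
\[
4\delta M\ge J(D-3).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

Taking $\delta=0$ shows that fixed truth sets need not attain $\sigma^\star$. Taking $w=0$ gives a satisfiable task that has no decomposition with fixed truth sets. The last result concerns the two places where we gave no polynomial bound.

\begin{proposition}\label{prop:hard}
The following problems are NP-hard.
\begin{enumerate}
\item[(a)] Deciding whether a conjunction of pairwise tasks has an unsplit rewriting that is satisfiable in $\Xf$. This holds for three agents on a path, with $n$ part of the input, even on instances with $\sigma^\star\ge1/8$ and $R=4$ in the maximum norm.
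\item[(b)] Deciding whether $\psi$ is satisfiable in $\Xv$, even for one agent in the plane.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

By contrast, Theorem~\ref{thm:main}(v) with $\delta=1/16$ decomposes every instance used in (a) in polynomial time.

\section{Examples}\label{sec:examples}
The following values are exact. In both examples the agents are scalar, agent $1$ is the only anchor, and $\X=\Xf$. The signal $x\equiv0$ maximizes every $h_k$, so it is optimal.

\begin{example}
Let $N\ge3$ agents communicate along a ring, and impose $G_{[0,1]}(|x_j-x_i|\le1)$ on every edge. Then $\sigma^\star=1$. On any spanning tree, one of the tasks joins agents at distance $N-1$, and $\sigma^\star=1/(N-1)$. Enforcing acyclicity thus costs a factor $N-1$ in margin, whichever sound local specification is used on the tree.
\end{example}

\begin{example}
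The centroid task $G_{[0,1]}(|\frac1N\sum_ix_i|\le1)$ lies outside the fragment of \cite{source} for $N\ge2$. On the path $1$--$2$--$\cdots$--$N$, the unique flow has magnitude $(N-i+1)/N$ on the link $(i-1,i)$, for $i=1,\dots,N$. Hence $\sigma^\star=2/(N+1)$. On the star centred at agent $1$, the flow has magnitude $1$ on $(0,1)$ and $1/N$ on each other link. Hence $\sigma^\star=N/(2N-1)$.
\end{example}

\section{Conclusions}\label{sec:conclusions}
A strictly satisfiable conjunction of polyhedral always and eventually tasks has a satisfiable decomposition over any fixed connected communication graph, once tasks may be divided in time. The supremum of the margins is the transport-weighted robustness $\sigma^\star$. For general nonlinear dynamics, the witness must be supplied by a planner. We have not designed controllers, and a controller that needs an acyclic task graph \cite{acyclic} requires applying the theorem to a spanning tree. The best margin when soundness is required only on admissible signals (Remark~\ref{rem:scope}) remains open, as does the case of switching graphs.

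\begin{thebibliography}{99}
\bibitem{maler} O. Maler and D. Nickovic, ``Monitoring temporal properties of continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004, pp. 152--166.
\bibitem{lindemann} L. Lindemann and D. V. Dimarogonas, ``Decentralized control barrier functions for coupled multi-agent systems under signal temporal logic tasks,'' arXiv:2011.12775.
\bibitem{acyclic} G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, ``Decentralized control of multi-agent systems under acyclic spatio-temporal task dependencies,'' arXiv:2409.05106, 2024.
\bibitem{source} G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, ``A communication consistent approach to signal temporal logic task decomposition in multi-agent systems,'' arXiv:2410.12563. A journal version appeared in \emph{IEEE Trans. Autom. Control}. Statements and numbering cited here refer to the October 2024 preprint.
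\bibitem{charitidou} M. Charitidou and D. V. Dimarogonas, ``Signal temporal logic task decomposition via convex optimization,'' \emph{IEEE Control Syst. Lett.}, vol. 6, 2022; arXiv:2103.06047.
\bibitem{acc} G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, ``Communication-constrained STL task decomposition through convex optimization,'' in \emph{Proc. American Control Conf.}, 2024; arXiv:2402.17585.
\bibitem{observer} T. Zaccherini, S. Liu, and D. V. Dimarogonas, ``Control of multi-agent systems under STL specifications based on prescribed performance observers,'' arXiv:2604.22315, 2026.
\bibitem{kanno} K. Kanno, K. Hoshino, and T. Hatanaka, ``Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions,'' arXiv:2609.23579, 2026.
\bibitem{hunsberger} L. Hunsberger, ``Algorithms for a temporal decoupling problem in multi-agent planning,'' in \emph{Proc. AAAI}, 2002.
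\bibitem{hoek} W. van der Hoek, C. Witteveen, and M. Wooldridge, ``Decomposing constraint systems: Equivalences and computational properties,'' in \emph{Proc. AAMAS}, 2011.
\bibitem{witteveen} C. Witteveen, M. Wilson, and T. Klos, ``Optimal decoupling in linear constraint systems,'' in \emph{Proc. AAAI}, 2014.
\bibitem{keren} D. Keren, G. Sagy, A. Abboud, D. Ben-David, I. Sharfman, and A. Schuster, ``Safe-zones for monitoring distributed streams,'' in \emph{Proc. Workshop on Big Dynamic Distributed Data}, 2013.
\bibitem{fainekos} G. E. Fainekos and G. J. Pappas, ``Robustness of temporal logic specifications for continuous-time signals,'' \emph{Theoret. Comput. Sci.}, vol. 410, no. 42, pp. 4262--4291, 2009.
\bibitem{sun} D. Sun, J. Chen, S. Mitra, and C. Fan, ``Multi-agent motion planning from signal temporal logic specifications,'' \emph{IEEE Robot. Autom. Lett.}, vol. 7, no. 2, 2022; arXiv:2201.05247.
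\bibitem{gcs} N. De Carli, G. Marchesini, and D. V. Dimarogonas, ``STL-GCS: A planner-controller framework for signal temporal logic via graphs of time-varying convex sets,'' arXiv:2607.19196, 2026.
\bibitem{peyre} G. Peyr\'e and M. Cuturi, ``Computational optimal transport,'' \emph{Found. Trends Mach. Learn.}, vol. 11, no. 5--6, 2019.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{itai} A. Itai, C. H. Papadimitriou, and J. L. Szwarcfiter, ``Hamilton paths in grid graphs,'' \emph{SIAM J. Comput.}, vol. 11, no. 4, pp. 676--686, 1982.
\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}
Every flow satisfies $p^\top y\le\|y\|_\G\sum_e\|f_e\|_*$, so its cost is at least $\kappa(p)$. Equip $(\R^n)^\E$ with the norm $\max_e\|\xi_e\|$, whose dual norm is $\sum_e\|f_e\|_*$. The map $y\mapsto(\Delta_ey)_e$ is injective. On its range, $(\Delta_ey)_e\mapsto p^\top y$ is therefore a well-defined functional of norm $\kappa(p)$. A Hahn--Banach extension of it is a flow of cost $\kappa(p)$.

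In the pairwise case, the path flow has cost $\ell\|a\|_*$. Choose $u$ with $\|u\|=1$ and $a^\top u=\|a\|_*$, and set
\[
y_m=\bigl(\operatorname{dist}_\G(i,m)-\operatorname{dist}_\G(i,0)\bigr)u
\]
for each node $m$. Then $y_0=0$, $\|y\|_\G\le1$ and $p^\top y=\ell\|a\|_*$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:value}}\label{app:value}
Let $x\in\Xf$. For every $l$ we have $\sigma(x)\le h_{Q_l}(x(t_l))\le v(Q_l)$. For $d\in\mathcal I_F$, choose $\tau\in I_d$ with $h_d(x(\tau))=\sigma_d(x)$. Since $I_d$ has positive length, $\tau$ lies in a closed cell $[t_{l-1},t_l]\subseteq I_d$. All tasks in $Q_l^\circ$ are active at $\tau$, so $\sigma(x)\le v(Q_l^\circ\cup\{d\})$. Thus $\sigma^\star$ is at most the right-hand side of \eqref{eq:value}.

Conversely, let $\theta\in\R$. Suppose we are given points $z_l\in\C$ with $h_{Q_l}(z_l)\ge\theta$. Suppose also that for each $d\in\mathcal I_F$ we are given a cell $[t_{l(d)-1},t_{l(d)}]\subseteq I_d$ and a point $z^d\in\C$ with $h_{Q^\circ_{l(d)}\cup\{d\}}(z^d)\ge\theta$. Place $z_l$ at time $t_l$. Place the $z^d$ at distinct times in the interiors of their cells. Let $x$ be the piecewise affine interpolant. It takes values in $\C$ and has $L+|\mathcal I_F|\le3K+1$ segments.

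By construction, $\sigma_d(x)\ge\theta$ for $d\in\mathcal I_F$. Now let $k\in\mathcal I_G$. If $t_l\in I_k$, then $k\in Q_l$. If the time of $z^d$ lies in $I_k$, then so does its whole cell, and $k\in Q^\circ_{l(d)}$. Hence $h_k\ge\theta$ at every waypoint whose time is in $I_k$. The endpoints of $I_k$ are waypoint times, so concavity gives $\sigma_k(x)\ge\theta$. Therefore $\sigma(x)\ge\theta$.

Using maximizers of \eqref{eq:v}, and a best cell for each $d$, we may take $\theta$ equal to the right-hand side of \eqref{eq:value}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}
The first task has $h=w-|x_3-x_1|/2$, so $\sigma^\star\le w$. Equality is attained by $x_1=x_3=0$, with $x_2$ interpolating the values $(-1)^lD$.

Put $\xi=x_2-x_1$. Along any signal satisfying $\psi_w$, the value of $\xi$ changes by at least $2D-2\ge6$ between consecutive integer times. An unsplit rewriting confines $\xi$ to a single interval of length at most $4w\le4$, so it is unsatisfiable.

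Now let $\bar\psi$ be a decomposition with $M$ tasks, witness $x$ and margin at least $w-\delta\ge0$. The integers and the endpoints of its time intervals cut $[0,J]$ into at most $J+2M$ open cells. Fix one cell. The always tasks of $\bar\psi$ active on it confine $x_2-x_1$ and $x_3-x_2$ to nonempty closed intervals $Y_1$ and $Y_2$, a priori possibly unbounded.

For each eventually task of $\bar\psi$, select one time at which $x$ meets it. Take a time $t$ in the cell that has not been selected. Change $x_2(t)$ and $x_3(t)$, at this time only, so that the two differences take arbitrary values in $Y_1\times Y_2$. The new signal still satisfies $\bar\psi$. Soundness thus gives $Y_1\oplus Y_2\subseteq[-2w,2w]$, and the lengths satisfy $|Y_1|+|Y_2|\le4w$.

Along $x$, both differences stay at distance at least $w-\delta$ from the ends of their intervals throughout the cell. In particular $|Y_2|\ge2(w-\delta)$. The oscillation of $\xi$ on the cell, and by continuity on its closure, is therefore at most
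\[
|Y_1|-2(w-\delta)\le4w-4(w-\delta)=4\delta.
\]
Summing over the cells gives $4\delta(J+2M)\ge J(2D-2)$. Since $\delta\le1$, we obtain $4\delta M\ge J(D-1-2\delta)\ge J(D-3)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
\emph{(a)} We reduce from 3-SAT, with variables $1,\dots,\nu$ and clauses $0,\dots,J-1$. Take the path $1$--$2$--$3$ with anchor $1$, dimension $n=\nu+1$ and $\mathbb X_i=[-1,1]^n$. Choose $r_c$ so large that $\C=\mathbb X$. Write $\xi=x_2-x_1$, with coordinates $\xi[0],\dots,\xi[\nu]$, and let
\[
W=[-2,2]^n,\qquad P=[-2,2]\times[-\tfrac14,\tfrac14]^\nu.
\]
The only task that is not a link task is $G_{[0,3J]}(x_3-x_1\in P)$. If the $m$-th literal of clause $c$ has variable $u$ and sign $\varepsilon\in\{\pm1\}$, where $m\in\{1,2,3\}$, we add
\[
G_{[3c+m-1,\,3c+m]}\bigl(\xi\in W,\ \xi[0]\le\varepsilon\,\xi[u]+\tfrac14\bigr).
\]
For each clause $c$ we also add $F_{[3c,\,3c+3]}(\xi\in W,\ \xi[0]\ge\tfrac34)$.

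Suppose that $\beta\in\{\pm1\}^\nu$ satisfies all clauses. Give the two links the truth sets $(0,\beta)+\frac12P$ and $-(0,\beta)+\frac12P$, whose sum is $P$. Let $x_1=x_3=0$ and $x_2(t)=(\zeta(t),\beta)$. Here $\zeta=-1$, except inside the interval of one true literal of each clause, where it rises continuously to $1$ and returns. This signal satisfies the rewriting.

Conversely, suppose that some signal satisfies an unsplit rewriting. The truth set on link $(1,2)$ has a translate contained in $P$, so each $\xi[u]$ with $u\ge1$ varies by at most $1/2$ over $[0,3J]$. When the eventually task of a clause is met, the always task of one of its literals is active. That literal has $\varepsilon\,\xi[u]\ge1/2$ at this time. Two opposite literals cannot both be selected in this way, since $\xi[u]$ would vary by at least $1$. Making the selected literals true satisfies every clause.

Finally, every instance has $\sigma^\star\ge1/8$, whether or not the formula is satisfiable. Let $x_1=x_3=0$, and keep $x_2=(-1,0,\dots,0)$ except inside the interval of the first literal $(u,\varepsilon)$ of each clause. There, move $x_2$ along a straight line to the point with $\xi[0]=1$, $\xi[u]=\varepsilon$ and all other coordinates zero, and back. Every row then has slack at least $1/4$ at the required times, and $\kappa_r\le2$.

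\emph{(b)} It is NP-complete to decide whether a finite induced subgraph of the square grid $\mathbb Z^2$ has a Hamiltonian path between two given distinct vertices $a$ and $b$ \cite{itai}. Let the graph have $q$ vertices. Take one agent, with a large box as state set, $x^0=a$, and the unit ball of the $1$-norm as $\mathbb U$. Impose $G_{[q-1,q-1]}(x=b)$, and $F_{[0,q-1]}(x=u)$ for every vertex $u$.

A Hamiltonian path from $a$ to $b$, traversed at unit speed, satisfies these tasks. Conversely, given a satisfying signal, choose one visiting time for each vertex, with $0$ for $a$ and $q-1$ for $b$. Consecutive chosen times differ by at least the $1$-norm distance between their vertices, which is at least one. The $q-1$ differences sum to $q-1$. Hence all these distances equal one, and the order of the visits is a Hamiltonian path. \hfill$\square$

\end{document}
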